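# Worst-case sparsity of elastic-net regularization with square-summable features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many features the elastic net selects from a finite or countable dictionary whose squares sum to at most one. For bounded outputs, we bound the expected number in terms of the sample size $m$, the two regularization parameters $\lambda,\zeta>0$ and the approximation error. For large $m$ and $\lambda\le m^{-1/2}$, examples depending on these parameters show that the bound is optimal up to a factor $\log^5m$ in one of its three terms. That term is absent for Gaussian noise, but it is needed for every centered noise law on $[-1,1]$ with a density and a nonzero third moment. For instance, with $\lambda=1/m$ and $\zeta=1$, such noise alone can cause order $m^2$ features to be selected, against $O(m)$ for Gaussian noise. The upper bound rests on a dimension-free Gaussian coupling in the maximum norm.

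*Keywords:* Learning theory; Elastic-net regularization; Sparsity; Lower bound; Gaussian coupling

## 1. Introduction and main results

Ridge regression [1] stabilizes least squares but keeps every variable. The LASSO [2] discards variables, and always has a solution with no more nonzero coefficients than observations. The elastic net of Zou and Hastie [3] adds the two penalties so that correlated variables enter the model together. As a result, the sample size no longer limits the size of the model.

De Mol, De Vito and Rosasco [4] developed the method for infinite dictionaries. In their framework, Zhao and Feng [5] studied learning rates and described a set containing the support of the estimator. They asked for other ways to characterize its sparseness [5, Remark 4]. In this paper we determine the worst-case expected size of the support, up to a logarithmic factor.

Let $X$ be a separable metric space and $\{\varphi_k\}_{k\in\Gamma}$ a finite or countable dictionary of continuous functions on $X$. Write $f_\beta=\sum_k\beta_k\varphi_k$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho\in L^2_{\rho_X}$. For $\lambda,\zeta>0$ the elastic net is

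$$\beta_{\mathbf z}=\arg\min_{\beta\in\ell^2}\Big\{\frac1m\sum_{i=1}^m(f_\beta(x_i)-y_i)^2+\lambda p_\zeta(\beta)\Big\},\qquad p_\zeta(\beta)=\sum_k(|\beta_k|+\zeta\beta_k^2).\tag{1.1}$$

**Definition 1.** The *support size* $S_{\mathbf z}$ is the number of nonzero coordinates of $\beta_{\mathbf z}$. The *approximation error* is

$$\mathcal D(\lambda)=\inf_{\beta\in\ell^1}\big\{\|f_\beta-f_\rho\|_{L^2_{\rho_X}}^2+\lambda p_\zeta(\beta)\big\}.$$

We use the two boundedness conditions of [5], with constants normalized to one. No condition is placed on the correlations between features.

**Assumption 1.** $\sum_k\varphi_k(x)^2\le1$ for every $x\in X$.

**Assumption 2.** $|y|\le1$ almost surely.

Our results involve the quantity

$$\Psi=\frac1{(1+m\lambda)^2\,(1+m\lambda+m\lambda\zeta)}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $m\ge3$ and $\lambda,\zeta>0$.*

*(a) Under Assumption 2, there is an absolute constant $C$ such that*

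$$\mathbb E S_{\mathbf z}\le\frac C{\lambda^2}\Big(\mathcal D(\lambda)+\frac1m+\Psi\log^5m\Big).$$

*(b) If instead the law of $y$ given $x$ is Gaussian with variance at most one, then*

$$\mathbb E S_{\mathbf z}\le\frac{16}{\lambda^2}\Big(\mathcal D(\lambda)+\frac1m\Big).$$

None of the three terms in (a) can be removed.

**Theorem 2.** *Let $\pi$ be a probability law on $[-1,1]$ with a density, mean zero and nonzero third moment. There are $c,m_0>0$, depending only on $\pi$, such that the following hold for all $m\ge m_0$, $0<\lambda\le m^{-1/2}$ and $\zeta>0$.*

*(a) There are a finite dictionary satisfying Assumption 1 and a measure $\rho$, under which $y$ has law $\pi$ and is independent of $x$, such that*

$$\mathbb ES_{\mathbf z}\ge\frac c{\lambda^2}\Big(\frac1m+\Psi\Big).$$

*(b) For every $D\in[0,1]$ there are a finite dictionary and a measure satisfying Assumptions 1 and 2 such that $\mathcal D(\lambda)\le D$ and*

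$$\mathbb ES_{\mathbf z}\ge\frac c{\lambda^2}\Big(D+\frac1m+\Psi\Big).$$

*The examples may depend on $m,\lambda,\zeta$.*

The bounds take a simple form for targets with summable coefficients, the case considered in [5, Section 4].

**Corollary 1.** *Let $S^*$ be the supremum of $\mathbb ES_{\mathbf z}$ over all input spaces, dictionaries and measures satisfying Assumptions 1 and 2 for which $f_\rho=f_\beta$ with $\sum_k|\beta_k|\le1$. There are absolute constants $c,C,m_0>0$ such that, for $m\ge m_0$, $1/m\le\lambda\le1/16$ and $\lambda(1+\zeta)\le1$,*

$$c\Big(\frac{1+\zeta}\lambda+\frac1{(1+\zeta)m^3\lambda^5}\Big)\le S^*\le C\Big(\frac{1+\zeta}\lambda+\frac{\log^5m}{(1+\zeta)m^3\lambda^5}\Big).$$

**Remark 1.** Fix $\zeta$ and take $\lambda=m^{-\gamma}$ with $1/2\le\gamma\le1$. Then $S^*=m^{\max\{\gamma,\,5\gamma-3\}+o(1)}$, with a transition at $\gamma=3/4$. When $f_\rho=0$, the worst-case exponent is $\max\{2\gamma-1,\,5\gamma-3\}$, with a transition at $\gamma=2/3$. For Gaussian noise the branch $5\gamma-3$ does not occur.

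The paper makes three contributions.

- It bounds the expected support size for all $\lambda,\zeta>0$, and gives nearly matching examples for $\lambda\le m^{-1/2}$.
- It shows that bounded skewed noise can produce polynomially more false selections than Gaussian noise.
- It couples a sum of $m$ independent centered vectors from the unit ball of $\ell^2$ with a Gaussian vector, with an error in the maximum norm that is polylogarithmic in $m$ (Theorem 3).

Section 2 decomposes the support size and estimates its parts. Section 3 constructs the coupling, and Section 4 constructs the main example. Section 5 proves the results above and compares them with earlier work.

## 2. Support analysis and estimation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^2$, $\ell^1$ and maximum norms. The operator norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. In Sections 2 and 3, $C$ denotes absolute constants.

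In this section the inputs $\mathbf x=(x_i)$ are fixed, and expectations are conditional on them. Let $A=(\varphi_k(x_i))_{i,k}$, with columns $A_k$. Assumption 1 gives $\|A\|^2\le\sum_k|A_k|^2\le m$. Put

$$T=m\lambda/2,\qquad\nu=m\lambda\zeta .$$

For $z\in\ell^2$, let $\beta(z)$ be the unique minimizer of

$$\tfrac12|A\beta|^2-\langle z,\beta\rangle+T|\beta|_1+\tfrac\nu2|\beta|^2 .$$

Then $\beta_{\mathbf z}=\beta(A^*\mathbf y)$, where $\mathbf y=(y_i)$. Define $g(z)=z-A^*A\beta(z)$ and the residual map $r(u)=u-A\beta(A^*u)$, so that $g(A^*u)=A^*r(u)$. The optimality conditions are

$$g(z)=Ts(z)+\nu\beta(z),\qquad |s_k(z)|\le1,\qquad s_k(z)\beta_k(z)=|\beta_k(z)|.\tag{2.1}$$

Thus $\beta_k(z)\ne0$ exactly when $|g_k(z)|>T$, and $\beta(z)$ has at most $|g(z)|^2/T^2$ nonzero coordinates. Comparison with $\beta=0$ gives $|r(\mathbf y)|\le|\mathbf y|$. Hence, under Assumption 2,

$$S_{\mathbf z}\le4/\lambda^2.\tag{2.2}$$

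Let $\xi_i=y_i-f_\rho(x_i)$, and let $\xi'$ have independent centered Gaussian coordinates with the same variances. Put $Z=A^*\xi$ and $Z'=A^*\xi'$. Under either hypothesis of Theorem 1, both noise vectors satisfy

$$\mathbb Ee^{\langle u,\xi\rangle}\le e^{|u|^2/2},\qquad\mathbb Ee^{\langle u,\xi'\rangle}\le e^{|u|^2/2},\qquad u\in\mathbb R^m.\tag{2.3}$$

In the bounded case this is Hoeffding's lemma.

**Proposition 1.** *For any coupling of $Z$ and $Z'$, with $\Delta=\beta(Z)-\beta(Z')$,*

$$S_{\mathbf z}\le\frac4{T^2}\Big\{m|r(\mathbf y)-r(\xi)|^2+|g(Z')|^2+|Z-Z'|^2+m|A\Delta|^2\Big\}.$$

**Proof.** Combine $S_{\mathbf z}\le|g(A^*\mathbf y)|^2/T^2$ with

$$g(A^*\mathbf y)=A^*(r(\mathbf y)-r(\xi))+g(Z')+(Z-Z')-A^*A\Delta.\qquad\square$$

### 2.1. Bounding the contribution of the signal

**Lemma 1.** *Let $\mathbf f=(f_\rho(x_i))$. For every $b\in\ell^1$,*

$$|r(\mathbf y)-r(\xi)|^2\le|\mathbf f-Ab|^2+2m\lambda p_\zeta(b).$$

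*Hence the unconditional expectation of the left side is at most $2m\mathcal D(\lambda)$.*

**Proof.** Put $\delta=\beta(A^*\mathbf y)-\beta(Z)$ and $e=r(\mathbf y)-r(\xi)=\mathbf f-A\delta$. By (2.1), $A^*e=T\tilde s+\nu\delta$, where $|\tilde s|_\infty\le2$ and $\langle\tilde s,\delta\rangle\ge0$. Therefore

$$|e|^2=\langle e,\mathbf f-Ab\rangle+\langle A^*e,b-\delta\rangle\le\tfrac12|e|^2+\tfrac12|\mathbf f-Ab|^2+2T|b|_1+\tfrac\nu4|b|^2 .$$

Rearranging proves the claim. □

### 2.2. Concentration estimates for Gaussian noise

We use the Lipschitz dependence of a penalized least squares fit on the data, as in Bellec and Tsybakov [6].

**Lemma 2.** *Each $V\in\{Z,Z',g(Z')\}$ satisfies $\mathbb E|V|^2\le m$ and $\||V|^2\|_2\le Cm$.*

**Proof.** By (2.1), $\langle r(u)-r(u'),A\beta(A^*u)-A\beta(A^*u')\rangle\ge0$. Thus $|r(u)-r(u')|^2\le\langle r(u)-r(u'),u-u'\rangle$, so $r$ is 1-Lipschitz. It is also odd. Hence $g_k(Z')=\langle A_k,r(\xi')\rangle$ is a centered, $|A_k|$-Lipschitz function of a standard Gaussian vector.

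The Gaussian Poincaré and concentration inequalities give $\|V_k\|_2\le|A_k|$ and $\|V_k\|_4\le C|A_k|$ for $V=g(Z')$. For $Z$ and $Z'$ the same bounds follow from (2.3). Sum over $k$, using Minkowski's inequality for the second claim. □

### 2.3. Estimates for the comparison term

**Lemma 3.** *Let $\Theta=|Z-Z'|_\infty$. For every coupling, $\mathbb E|A\Delta|^2\le Cm/(1+\nu)$. If $1\le T\le m$, then also*

$$\mathbb E|A\Delta|^2\le\frac{Cm}{T^2}\min\Big\{\frac{\|\Theta\|_4\log m}T,\ \frac{\|\Theta\|_4^2}\nu\Big\}.\tag{2.4}$$

**Proof.** Write $\beta=\beta(Z)$. From (2.1) we obtain

$$|A\beta|^2+T|\beta|_1+\nu|\beta|^2=\langle\xi,A\beta\rangle,\tag{2.5}$$

$$|A\Delta|^2+\nu|\Delta|^2+T\sum_k(s_k(Z)-s_k(Z'))\Delta_k=\langle Z-Z',\Delta\rangle.\tag{2.6}$$

Every summand in (2.6) is nonnegative, so

$$|A\Delta|^2\le|Z-Z'|^2/(4\nu).\tag{2.7}$$

Also (2.5) gives $|A\beta|\le|\xi|$, and likewise $|A\beta(Z')|\le|\xi'|$. Together these prove the first claim.

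For the first bound in (2.4), let $P$ be the orthogonal projection onto the span of the columns with $|A_k|^2>T^2/(160\log m)$. Its rank is at most $160m\log m/T^2$. Every other nonzero column has $t_k:=T^2/(8|A_k|^2)\ge20\log m$, and therefore $e^{-t_k}\le m^{-10}/t_k$. By (2.3), the event $|A^*(I-P)\xi|_\infty>T/2$ has probability at most

$$2\sum_k m^{-10}/t_k\le16m^{-9}.$$

Outside this event, (2.5) gives $|A\beta|^2+\frac T2|\beta|_1\le|P\xi||A\beta|$, so $T|\beta|_1\le|P\xi|^2/2$. In all cases $T|\beta|_1\le|\xi|^2/4$. By (2.3) and the inequalities of Minkowski and Hölder,

$$T\,\||\beta|_1\|_2\le C\operatorname{rank}P+Cm\cdot m^{-9/4}\le Cm\log m/T^2 .$$

The same holds for $\beta(Z')$. Since (2.6) implies $|A\Delta|^2\le\Theta(|\beta(Z)|_1+|\beta(Z')|_1)$, the first bound follows.

For the second bound, let $B=\{k:|g_k(Z')|>T/2\}$, so that $\#B\le4|g(Z')|^2/T^2$. For $k\notin B$ we have $\beta_k(Z')=0$ and $|s_k(Z')|\le1/2$. The corresponding summand in (2.6) is then at least $|\Delta_k|/2$. If $\Theta\le T/2$, it follows that

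$$|A\Delta|^2+\nu|\Delta|^2\le\Theta\sqrt{\#B}\,|\Delta|,\qquad\text{so}\qquad|A\Delta|^2\le\frac{\Theta^2|g(Z')|^2}{T^2\nu}.$$

If $\Theta>T/2$, then (2.7) gives $|A\Delta|^2\le\Theta^2|Z-Z'|^2/(T^2\nu)$. The Cauchy–Schwarz inequality and Lemma 2 finish the proof. □

## 3. Improved estimates via Gaussian coupling

Lemma 3 calls for a coupling that is accurate in every coordinate. For sums of identically distributed bounded vectors in $\mathbb R^d$, Zhai [7] and Eldan, Mikulincer and Zhai [8] obtain a Euclidean error of order $\sqrt d$, up to logarithms. That controls only an average coordinate.

**Theorem 3.** *Let $m\ge3$, and let $V_1,\dots,V_m$ be independent centered random vectors in $\ell^2$ with $|V_i|\le1$. Then $Z=\sum_iV_i$ can be coupled with a centered Gaussian vector $Z'$ of the same covariance so that*

$$\big\||Z-Z'|_\infty\big\|_4\le C\log^{5/2}m .$$

The combination of Gaussian interpolation, exchangeable pairs and Hermite expansions below follows Bonis [9]. The additional idea is the choice of velocity in Step 3, which removes any dependence on the conditioning of the covariance. We use three standard facts.

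**(F1)** [10, Chapter 5]. Let $G$ be standard Gaussian in $\mathbb R^d$. Let $I_k$ be the linear map from $k$-tensors to Hermite polynomials in $G$ determined by

$$\mathbb E[\partial_{u_1}\cdots\partial_{u_k}H(G)]=\mathbb E[H(G)I_k(u_1\otimes\dots\otimes u_k)],\qquad H\in C_c^\infty .$$

Then $\|I_k(\tau)\|_q\le q^{k/2}\sqrt{k!}\,|\tau|$ for $q\ge2$, where $|\tau|$ is the Hilbert–Schmidt norm.

**(F2)** [11, Section 5]. Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose expected sum has norm at most $a$. For $u\ge e$, the norm of their sum exceeds $ua$ with probability at most $d(e/u)^{ua/R}$.

**(F3)** [12, Theorem 8.2.1]. Let $(\mu_t)$ be a weakly continuous curve of probability measures on $\mathbb R^d$, indexed by a compact interval. Suppose that $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ in distributions, for a Borel field with $\iint|v_t|^2d\mu_t\,dt<\infty$. Then there is a random absolutely continuous path $\gamma$ with $\gamma_t\sim\mu_t$ for all $t$ and $\dot\gamma_t=v_t(\gamma_t)$ for almost every $t$.

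**Proof of Theorem 3.** Put $q=4\log m\ge4$.

*Step 1: reduction to finite dimension.* Let $\sigma_k^2=\mathbb EZ_k^2$, so that $\sum_k\sigma_k^2\le m$. If $\sigma_k\le1$, Rosenthal's inequality gives $\mathbb E|Z_k|^q\le(Cq)^q\sigma_k^2$, and the same holds for $Z'_k$. Summing, we see that these coordinates contribute at most $Cq$ to $\||Z-Z'|_\infty\|_q$ under any coupling.

At most $m$ coordinates remain, and a coupling of those extends to the whole vectors by conditional distributions. We may therefore work in $\mathbb R^d$ with $d\le m$.

*Step 2: interpolation.* Let $\Sigma$ be the covariance of $Z$. Let $\tilde V_i$ be independent copies of the $V_i$, and put $D_i=\tilde V_i-V_i$. Then $|D_i|\le2$ and $\sum_i\mathbb ED_iD_i^*=2\Sigma$. With $G$ independent of these variables, set

$$a=\sqrt{1-t},\qquad\Omega=t\Sigma+qI,\qquad Y_t=aZ+\Omega^{1/2}G,\qquad 1/m\le t\le1 .$$

Fix $t<1$ and $H\in C_c^\infty$, and put $F(z)=\mathbb EH(z+\Omega^{1/2}G)$. Then

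$$\frac d{dt}\mathbb EH(Y_t)=\frac12\mathbb E\operatorname{tr}(\Sigma\nabla^2F(aZ))-\frac1{2a}\mathbb E\langle Z,\nabla F(aZ)\rangle .$$

Exchanging $V_i$ and $\tilde V_i$ shows that

$$\mathbb E\langle V_i,\nabla F(aZ)\rangle=\tfrac12\mathbb E\langle D_i,\nabla F(aZ+aD_i)-\nabla F(aZ)\rangle .$$

By (F1), $|\partial_u^{k+1}F|\le C^k\sqrt{k!}\sup|\nabla H|$ for $|u|\le2$ and $k\ge1$. So the Taylor series converges uniformly, and

$$\frac d{dt}\mathbb EH(Y_t)=\frac12\mathbb E\operatorname{tr}(\Sigma\nabla^2F(aZ))-\frac14\sum_{k\ge1}\frac{a^{k-1}}{k!}\sum_i\mathbb E\,\partial_{D_i}^{k+1}F(aZ).\tag{3.1}$$

*Step 3: choice of velocity.* Let $M=\Sigma+qI$. For $j\ge0$, let $P_j$ be its spectral projection for $[2^jq,2^{j+1}q)$. At most $C\log m$ of these are nonzero. Put $Q_j=\sum_{l\ge j}P_l$ and $B_j=\Omega^{-1/2}Q_j$. Telescoping gives

$$\partial_u^{k+1}=\sum_j\big(\partial_{Q_ju}^{k+1}-\partial_{Q_{j+1}u}^{k+1}\big)=\sum_j\partial_{P_ju}\sum_{l=0}^k\partial_{Q_ju}^{\,l}\,\partial_{Q_{j+1}u}^{\,k-l}.$$

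In each term we leave $\partial_{P_ju}$, the derivative in the block of smallest variance, on $H$. We remove the other $k$ derivatives by Gaussian integration by parts. To record the result, define

$$\tau_k(w,u)=\sum_j\langle w,P_ju\rangle\sum_{l=0}^k(B_ju)^{\otimes l}\otimes(B_{j+1}u)^{\otimes(k-l)},$$

and define a random vector $\Xi_t$ by

$$-4\langle w,\Xi_t\rangle=I_1\Big(\sum_i\big[\tau_1(w,D_i)-\mathbb E\tau_1(w,D_i)\big]\Big)+\sum_{k\ge2}\frac{a^{k-1}}{k!}I_k\Big(\sum_i\tau_k(w,D_i)\Big).$$

The series converges in $L^q$ by Step 4. The centering in its first term accounts for the trace in (3.1). Thus

$$\frac d{dt}\mathbb EH(Y_t)=\mathbb E\langle\nabla H(Y_t),\Xi_t\rangle.\tag{3.2}$$

*Step 4: size of the velocity.* Let $\Lambda=\|M^{-1/2}(\sum_iD_iD_i^*)M^{-1/2}\|$. The summands have norm at most $4/q$, and their expected sum has norm at most 2. By (F2), $\mathbb P(\Lambda>2u)\le de^{-uq/2}$ for $u\ge e^2$. Since $d\le e^q$, this gives $\|\Lambda\|_q\le C$.

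Fix $j$ and let $B$ be $B_j$ or $B_{j+1}$. The matrices $\Omega$, $M$ and $P_j$ commute, and $\Omega\succeq qI$, $\Omega\succeq tM$. Hence

$$|BD_i|^2\le\min\Big\{\frac4q,\frac4{t2^jq}\Big\},\qquad\Big\|\sum_i(BD_i)(BD_i)^*\Big\|\le\frac\Lambda t,\qquad\sum_i\langle w,P_jD_i\rangle^2\le2^{j+1}q\Lambda|P_jw|^2.\tag{3.3}$$

For vectors $u_i$ and tensors $\theta_i$ we have

$$\Big|\sum_iu_i\otimes\theta_i\Big|^2\le\Big\|\sum_iu_iu_i^*\Big\|\sum_i|\theta_i|^2,$$

which is the inequality $\|UV\|_{HS}\le\|U\|\|V\|_{HS}$. For $k\ge2$, apply it to the $(j,l)$ term of $\sum_i\tau_k(w,D_i)$, taking $u_i$ to be the first tensor factor. By (3.3), the squared norm of this term is at most

$$\frac\Lambda t\cdot2^{j+1}q\Lambda|P_jw|^2\cdot\frac4{t2^jq}\Big(\frac4q\Big)^{k-2}=\frac{8\Lambda^2}{t^2}\Big(\frac4q\Big)^{k-2}|P_jw|^2 .$$

By (F1), applied conditionally on the $D_i$, its image under $I_k$ has $L^q$ norm at most $C2^k\sqrt{k!}\,q|P_jw|/t$.

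For $k=1$, the independent vectors $\langle w,P_jD_i\rangle BD_i$ have squared norms summing to at most $8\Lambda|P_jw|^2/t$. By symmetrization and the Khintchine–Kahane inequality, their centered sum has $L^q$ norm at most $C\sqrt{q/t}\,|P_jw|$. Applying $I_1$ costs a further factor $\sqrt q$.

Now $\sum_k(k+1)2^k/\sqrt{k!}<\infty$, and $\sum_j|P_jw|\le C\sqrt{\log m}$ for unit $w$. We conclude that

$$\|\langle w,\Xi_t\rangle\|_q\le Cq\sqrt{\log m}\,/\,t,\qquad|w|=1.\tag{3.4}$$

*Step 5: the coupling.* Let $v_t(z)=\mathbb E[\Xi_t\mid Y_t=z]$. This is a ratio of integrals against a Gaussian density, so it is jointly Borel. By (3.2) and (3.4), fact (F3) applies to the laws of $Y_t$. The inequalities of Jensen and Minkowski give, for every unit $w$,

$$\|\langle w,\gamma_1-\gamma_{1/m}\rangle\|_q\le\int_{1/m}^1\|\langle w,\Xi_t\rangle\|_q\,dt\le Cq\log^{3/2}m .$$

At $t=1/m$ we have $|(1-a)Z|\le1$ and $\Omega\preceq(1+q)I$. Thus $\|\langle w,Y_{1/m}-Z\rangle\|_q\le Cq$. At $t=1$, the law of $Y_1$ is that of $Z'+\sqrt q\,G$ with independent summands, which costs another $Cq$.

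Gluing the three couplings gives $\|Z_k-Z'_k\|_q\le C\log^{5/2}m$ for every $k$. Passing to the maximum over $k$ costs a factor $d^{1/q}\le e^{1/4}$. □

**Proposition 2.** *Under Assumptions 1 and 2, for fixed inputs, the vectors $Z,Z'$ of Section 2 can be coupled so that $\mathbb E|A\Delta|^2\le Cm\Psi\log^5m$, provided $T\le m$.*

**Proof.** Note that $\Psi^{-1}=(1+2T)^2(1+2T+\nu)$. For $T<1$, use the first claim of Lemma 3. Otherwise apply Theorem 3 to $V_i=\frac12\xi_i(\varphi_k(x_i))_k$ and insert the result into (2.4). □

## 4. Elastic-net learning with skewed noise

In the following example, many blocks of features fit pure noise. Skewness gives their coefficients a small bias of a common sign. The blocks overlap weakly at one point, where these biases add up to a large residual. A large group of features then enters the model to correct that residual.

Let $\pi$ be as in Theorem 2, with variance $v^2$. Replacing $y$ by $-y$ does not change $S_{\mathbf z}$, so we assume $\kappa:=(6v^2)^{-1}\int y^3d\pi>0$. Constants in this section depend only on $\pi$. Let $\Phi$ be the standard normal distribution function and $\phi$ its density.

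**Lemma 4.** *For every $\eta\in(0,1]$ there are $n_1$ and $h_0\in(0,1]$ with the following property. Let $W$ be a sum of $n\ge n_1$ independent variables with law $\pi$, let $\sigma=v\sqrt n$, and let $|h|\le h_0$. Then every odd Lipschitz function $\psi$ satisfies*

$$\mathbb E\psi(W+h)=\int\psi'(\sigma t)\{\kappa(t^2-1)\phi(t)+e(t)\}\,dt,$$

*where $e$ does not depend on $\psi$ and $|e(t)|\le\eta(1+|t|)^{-3}$.*

**Proof.** Since $\pi$ is bounded and has a density, the nonuniform Edgeworth expansion [13, Chapter VI, §3] gives

$$\mathbb P(W\le\sigma t)=\Phi(t)+\frac\kappa\sigma(1-t^2)\phi(t)+\frac{o(1)}{\sigma(1+|t|)^3},$$

uniformly in $t$ as $n\to\infty$. Evaluate this at $t-h/\sigma$ and use Taylor's formula. Uniformly in $t$ and $|h|\le1$,

$$\sigma\{\Phi(t)-\mathbb P(W+h\le\sigma t)\}=(\kappa(t^2-1)+h)\phi(t)+o(1)(1+|t|)^{-3}.$$

Integrate against $\psi'(\sigma t)$. The left side gives $\mathbb E\psi(W+h)$, because $\psi$ has mean zero under a centered Gaussian law. Finally take $h_0$ small and $n_1$ large. □

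We shall apply the lemma together with

$$\int_{|t|>u}(t^2-1)\phi(t)\,dt=2u\phi(u)=-\int_{|t|<u}(t^2-1)\phi(t)\,dt.\tag{4.1}$$

**Example.** The constants $c_0\le1$, $n_0$ and $T_0\ge\max\{3,\sqrt{n_0}/c_0\}$ will be fixed in Lemma 5. Suppose $T\ge T_0$ and $m\ge4T^2$, and put $K=\lfloor m/(4T^2)\rfloor$.

Let $X$ consist of the points $o,o',u_1,w_1,\dots,u_K,w_K$. Give mass $1/2$ to $o$, mass $T^2/m$ to each $u_k$, and mass $n/m$ to each $w_k$, where $n\le T^2$ is specified below. The remaining mass goes to $o'$. Let $y\sim\pi$ be independent of $x$.

For $\epsilon>0$ put $\chi_k=\mathbf 1_{w_k}+\epsilon\mathbf 1_o$. The dictionary consists of $L$ copies of $\mathbf 1_o/\sqrt{2L}$ and $K$ blocks, defined as follows.

- *Case I: $\nu>c_0T^2$.* Take $n=T^2$. Block $k$ is the single feature $\chi_k$.
- *Case II: $\nu\le c_0T^2$.* Take $n=\max\{n_0,(\nu/T)^2\}$, so that $\sqrt n\le c_0T$. Block $k$ consists of the two features $(\mathbf 1_{u_k}\pm\chi_k)/\sqrt2$.

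Assumption 1 holds whenever $K\epsilon^2\le1/2$.

Let $N_k,N'_k$ be the numbers of observations at $u_k,w_k$, and let $U_k,W_k$ be the corresponding sums of outputs. Put $\alpha=N_k+\nu$ and $\alpha'=N'_k+\nu$. Let $R$ be the sum of the residuals of (1.1) at $o$.

Write the contribution of block $k$ to the estimator as $b_k\mathbf 1_{u_k}+d_k\chi_k$. The optimality conditions for that block give

$$d_k=\psi_k(W_k+\epsilon R).\tag{4.2}$$

In Case I, $\psi_k(z)=\operatorname{sgn}(z)(|z|-T)_+/\alpha'$. In Case II, $\psi_k(z)$ is the $d$-coordinate of the minimizer of

$$\tfrac\alpha2b^2-U_kb+\tfrac{\alpha'}2d^2-zd+\sqrt2\,T\max\{|b|,|d|\}.\tag{4.3}$$

To solve (4.3), put $\theta=\alpha'(|U_k|-\sqrt2T)_+/\alpha$ and $\theta'=\sqrt2T+\alpha'|U_k|/\alpha$. The cases $|d|<|b|$, $|d|=|b|$ and $|d|>|b|$ give, for $z\ge0$,

$$\psi_k(z)=\begin{cases}z/\alpha',&z<\theta,\\ (z+|U_k|-\sqrt2T)_+/(\alpha+\alpha'),&\theta\le z\le\theta',\\ (z-\sqrt2T)/\alpha',&z>\theta'.\end{cases}\tag{4.4}$$

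In both cases $\psi_k$ is odd, nondecreasing and Lipschitz, and it does not depend on $\epsilon$ or $L$.

**Lemma 5.** *The constants $h_0,c_0,n_0,T_0$ can be chosen so that the following holds. Put $\vartheta_k=\psi_k(W_k-h_0)$ in Case I and $\vartheta_k=-\psi_k(W_k+h_0)$ in Case II, and let $\bar\vartheta_k=\mathbb E[\vartheta_k\mid\mathbf x]$. There is a number $\mu\ge c/(T+\nu)$ such that*

$$\mathbb E(\mu-\bar\vartheta_k)_+\le\mu/20,\qquad\mathbb E\vartheta_k^2\le C\mu .$$

**Proof.** We choose $\eta$ first, which fixes $h_0$ and $n_1$. We then choose $c_0$, then $n_0\ge2n_1$, and finally $T_0$.

Call block $k$ *regular* if $N_k\in[T^2/2,2T^2]$ and $N'_k\in[n/2,2n]$. By Chernoff's bound, it is irregular with probability at most $4e^{-n/8}$. Write $\sigma=v\sqrt{N'_k}$.

*Case I.* For a regular block, $u=T/\sigma$ lies in $[1/(v\sqrt2),\sqrt2/v]$. For small $\eta$, Lemma 4 and (4.1) give

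$$\bar\vartheta_k\ge\frac{2\kappa u\phi(u)-\eta}{\alpha'}\ge\frac c{2T^2+\nu}=:\mu .$$

Since $\nu>c_0T^2$, the number $\mu$ has order $1/\nu$. For every block, $|\vartheta_k|\le|W_k|/\nu$. Hence $\mathbb E\vartheta_k^2\le T^2/\nu^2\le C\mu$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\mu-\bar\vartheta_k)_+\le4\mu e^{-T^2/8}+2(T/\nu)e^{-T^2/16},$$

which is at most $\mu/20$ when $T_0$ is large.

*Case II.* Consider a regular block, and put

$$\omega=(|U_k|/T-\sqrt2)_+,\qquad\varrho=\frac{\alpha'T}{\alpha\sigma},$$

so that $\theta/\sigma=\varrho\omega$. We have $T^2/2\le\alpha\le3T^2$. The inequalities $(\nu/T)^2\le n\le T^2$ give $\varrho\le C$, with $C$ independent of $c_0$ and $n_0$.

By (4.4), $\psi_k'=1/\alpha'$ on $(-\theta,\theta)$. Elsewhere, $0\le\psi_k'(z)\le1/\alpha+\mathbf 1_{\{|z|>T\}}/\alpha'$. Lemma 4 and (4.1) therefore yield

$$\mathbb E[\vartheta_k\mid\mathbf x,U_k]\ge\frac{2T}{\alpha\sigma}\,\omega\,\big(\kappa\phi(\varrho\omega)-\eta\big)-\frac C\alpha-\frac{C\sigma^2}{\alpha'T^2}.$$

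Here $\sigma^2\le\alpha'$ and $\mathbb E[\omega\mid\mathbf x]\le\sqrt2$. For large $T_0$, the central limit theorem gives $\mathbb P(1\le\omega\le2\mid\mathbf x)\ge c$. So, for small $\eta$,

$$\bar\vartheta_k\ge\frac{c_1}{T\sqrt n}-\frac{C_1}{T^2},$$

where $\eta,c_1,C_1$ do not depend on $c_0$ or $n_0$. Take $c_0=\min\{1,c_1/(2C_1)\}$. Regular blocks then satisfy $\bar\vartheta_k\ge\mu:=c_1/(2T\sqrt n)$. Since $T\sqrt n=\max\{T\sqrt{n_0},\nu\}$, we have $\mu\ge c/(T+\nu)$.

For any block, the minimizer of (4.3) with $z=W_k+h_0$ satisfies

$$\alpha b^2+\alpha'd^2+\sqrt2T\max\{|b|,|d|\}=U_kb+(W_k+h_0)d .$$

As $\sqrt2T-h_0\ge T$, this gives $4T|\vartheta_k|\le U_k^2/\alpha+W_k^2/\alpha'$. The conditional fourth moments of $U_k$ and $W_k$ are at most $3N_k^2$ and $3(N'_k)^2$. Thus $\mathbb E[\vartheta_k^2\mid\mathbf x]\le T^{-2}\le C\mu$. Finally,

$$\mathbb E(\mu-\bar\vartheta_k)_+\le4e^{-n/8}(\mu+1/T)=4e^{-n/8}(1+2\sqrt n/c_1)\,\mu,$$

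which is at most $\mu/20$ when $n_0$ is large. □

**Proposition 3.** *There is a constant $C_0$ such that, if $T\ge T_0$ and $m\ge C_0T^2(T+\nu)$, then for suitable $\epsilon$ and $L$ the example satisfies Assumption 1 and*

$$\mathbb ES_{\mathbf z}\ge\frac{c\,m^2}{T^4(T+\nu)} .$$

**Proof.** By increasing $C_0$ we can make $K\mu$ exceed any given constant. Set

$$R_0=\tfrac18\sqrt{mK\mu h_0},\qquad\epsilon=h_0/R_0,\qquad L=\lfloor R_0^2/(2T^2)\rfloor .$$

For large $C_0$ we have $K\epsilon^2=64h_0/(m\mu)\le1/2$ and $L\ge1$. Also $L\ge cm^2/(T^4(T+\nu))$.

By Lemma 5 and Markov's inequality, $\sum_k\bar\vartheta_k\ge K\mu/2$ with probability at least $9/10$. The $\vartheta_k$ are independent given $\mathbf x$, so

$$\mathbb E\Big(\sum_k(\vartheta_k-\bar\vartheta_k)\Big)^2\le CK\mu .$$

Let $N_o$ be the number of observations at $o$ and $Y_o$ the sum of their outputs, so that $\mathbb EY_o^2\le m$. By Chebyshev's inequality, for large $C_0$ the event

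$$\sum_k\vartheta_k\ge K\mu/4,\qquad N_o\ge m/4,\qquad|Y_o|\le R_0\tag{4.5}$$

has probability at least $1/2$.

The minimizer is unique, so the $L$ copies have equal coefficients. Suppose that (4.5) holds and these coefficients vanish. Then (2.1) gives $|R|\le T\sqrt{2L}\le R_0$, and hence $|\epsilon R|\le h_0$. By (4.2) and monotonicity, $|\sum_kd_k|\ge\sum_k\vartheta_k\ge K\mu/4$. But $R=Y_o-N_o\epsilon\sum_kd_k$, so

$$|R|\ge\frac{mh_0K\mu}{16R_0}-R_0=3R_0 .$$

This is a contradiction. Thus all $L$ copies are selected on the event (4.5), and $\mathbb ES_{\mathbf z}\ge L/2$. □

## 5. Proofs of main results and discussion

### 5.1. Proofs of main results

**Proof of Theorem 1.** For (a), if $T>m$ then $S_{\mathbf z}=0$ by (2.2). Otherwise, condition on $\mathbf x$ and apply Proposition 1 with the coupling of Proposition 2. Use Lemmas 1 and 2, and then average over $\mathbf x$. This gives

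$$\mathbb ES_{\mathbf z}\le CT^{-2}\big(m^2\mathcal D(\lambda)+m+m^2\Psi\log^5m\big),$$

which is the claim because $T=m\lambda/2$.

For (b), Lemma 2 applies directly to $g(Z)$. Since $g(A^*\mathbf y)=A^*(r(\mathbf y)-r(\xi))+g(Z)$, we get $\mathbb ES_{\mathbf z}\le T^{-2}(4m^2\mathcal D(\lambda)+2m)$. □

**Proof of Theorem 2.** In each part it suffices to attain the terms separately and use the example for the largest one.

For the term $1/m$, let $X$ be one point and $y\sim\pi$. Take $L=\lfloor1/(m\lambda^2)\rfloor\ge1$ copies of the constant $L^{-1/2}$. They are all selected when $|\sum_iy_i|>T\sqrt L$. Since $T\sqrt L\le\sqrt m/2$, the central limit theorem shows that this has probability at least $c$ for $m\ge m_0$.

For the term $\Psi$, put $J=\lceil T_0^2/T^2\rceil$ and $T_1=T\sqrt J$. Then $T_1\ge T_0$, and $T_1$ has the order of $1+T$. So $\Psi$ has the order of $1/(T_1^2(T_1+\nu))$. If $m<C_0T_1^2(T_1+\nu)$, then $\Psi\le C/m$ fails only if $1/(T_1^2(T_1+\nu))$ exceeds a large multiple of $1/m$, which this inequality excludes. The previous example therefore suffices in that case.

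Otherwise take the example of Proposition 3 for the parameters $(T_1,\nu)$, and replace each feature $\varphi$ by $J$ copies of $\varphi/\sqrt J$. This preserves Assumption 1. Giving each copy the coefficient $\beta_k/\sqrt J$ preserves the fit and the squared $\ell^2$ norm, and multiplies the $\ell^1$ norm by $\sqrt J$. The new problem with parameters $(T,\nu)$ is therefore equivalent to the old one, and its support is $J$ times as large. Hence

$$\mathbb ES_{\mathbf z}\ge\frac{cJm^2}{T_1^4(T_1+\nu)}\ge\frac{c'\Psi}{\lambda^2}.$$

This proves (a).

In these examples $f_\rho=0$, so $\mathcal D(\lambda)=0$. They therefore prove (b) when $D\le1/m$. If $D>1/m$, then $D\ge\lambda^2$. Take a one-point space, $y=\sqrt D$, and $L=\lfloor D/\lambda^2\rfloor$ copies of $L^{-1/2}$. The choice $\beta=0$ shows that $\mathcal D(\lambda)\le D$. All copies are selected, because $m\sqrt{D/L}>T$. □

**Proof of Corollary 1.** In the stated range, $\mathcal D(\lambda)\le\lambda(1+\zeta)$ and $1/m\le\lambda$, and $\Psi$ has the order of $(m\lambda)^{-3}(1+\zeta)^{-1}$. So Theorem 1 gives the upper bound.

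When $\lambda\le m^{-1/2}$, the second term of the lower bound follows from Theorem 2(a) with any fixed $\pi$. For larger $\lambda$ it is smaller than the first term.

For the first term, take a one-point space and $y=\varphi_0=a$, where $a=\frac12\sqrt{\lambda(1+\zeta)}$. Add $L=\lfloor(1+\zeta)/(16\lambda)\rfloor\ge1$ copies of $(2L)^{-1/2}$. If the copies were not selected, the coefficient of $\varphi_0$ would be

$$\frac{(a^2-\lambda/2)_+}{a^2+\lambda\zeta}\le\frac12 .$$

Each copy would then have $g_k\ge ma/(2\sqrt{2L})>T$, contradicting (2.1). □

### 5.2. Toward sparsity bounds and the effect of $\zeta$

Zhao and Feng [5, Theorem 3] show that a selected feature has empirical norm at least $\lambda/2-\sqrt{\lambda\zeta}$. This is informative when $\lambda>4\zeta$. Counting such features by Assumption 1 gives no better than the elementary bound (2.2). Theorem 1 needs no relation between $\lambda$ and $\zeta$. For example, with summable coefficients, fixed $\zeta$ and $\lambda=m^{-2/3}$, it replaces the order $m^{4/3}$ of (2.2) by the sharp order $m^{2/3}$.

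For the LASSO, support bounds are known under sparse eigenvalue conditions [14], and in terms of the prediction error and the largest eigenvalue of the Gram matrix [15]. Counting large coordinates of the gradient, as in Section 2, is the argument of [15]. Applied directly here, it gives

$$\mathbb ES_{\mathbf z}\le\frac C{\lambda^2}\Big(\frac1m+\frac1m\,\mathbb E|A\beta_{\mathbf z}-\mathbf f|^2\Big).$$

For pure noise, fixed $\zeta$ and $1\ll T\ll\sqrt m$, the last term in parentheses can have order $(m\lambda)^{-2}$. The indicators of about $m/T^2$ points of equal mass give an example. Theorem 1 improves this contribution by a factor $m\lambda$, up to logarithms, and Theorem 2 shows that no further power can be gained. The design-dependent lower bounds in [16,17] concern the prediction or estimation error of the LASSO rather than its support size.

Corollary 1 also shows that $\zeta$ acts in two opposite ways. A larger $\zeta$ leaves more signal in the residual, which activates more features. It also damps the biases used in Section 4. For $1/m\le\lambda\ll m^{-3/4}$ the two effects balance at $1+\zeta=m^{-3/2}\lambda^{-2}$, where $S^*$ has order $m^{-3/2}\lambda^{-3}$ up to logarithms. A stronger ridge penalty can thus make the worst-case model polynomially smaller. At $\lambda=1/m$ it lowers the exponent of $m$ from $2$ to $3/2$.

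We close with two remarks on the scope of the results.

**Remark 2.** The examples contain groups of identical features, which the elastic net is designed to select together, and each member is counted. Exact equality is not essential in Theorem 2(a). For a finite dictionary, the minimizer depends continuously on the feature values, and nonzero coefficients stay nonzero under small changes. By Fatou's lemma, the bound persists with $c/2$ after a small perturbation that makes the features distinct and preserves Assumption 1.

**Remark 3.** We do not know whether any logarithmic factor is needed in Theorem 1(a). The lower bound for $\Psi$ uses skewness, so the worst case for symmetric bounded noise is not determined here. Like [5, Theorem 3], our results impose no covering number condition, and such a condition may allow smaller bounds.
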